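# Short Moves, Small Regret: Minimax Analysis of Bandits with Local Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching costs and delayed feedback are far more expensive for adversarial bandits than for stochastic ones. We determine how much of this expense remains when the learner may move each loss vector by at most $M$ positions, as in the local permutation model of Shamir and Szlak. With $K$ arms, horizon $T$ and unit switching costs, the minimax regret is
$$\tilde\Theta\Big(\sqrt{KT}+K^{1/3}T^{2/3}(M+1)^{-1/3}\Big).$$
A window of about $\sqrt{T/K}$ is therefore necessary and sufficient for the stochastic rate, which was previously known only under a complete shuffle. With delay $\tau$ and free switching, the minimax regret for $T\ge\max\{K,\tau^2\}$ is
$$\Theta\Big(\sqrt{KT}+\sqrt{(\tau-2M)_+\,T\ln K}\Big),$$
with universal constants. Our algorithms fix the order before play begins. Our lower bounds hold even if the order is chosen adaptively.

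**Index Terms.** Multi-armed bandits, local permutations, mobility, switching costs, delayed feedback.

## I. Introduction

Many systems serve a stream of requests by choosing one of $K$ actions for each request and observing only the result of that choice. The minimax regret of this bandit problem has order $\sqrt{KT}$, whether the losses are stochastic or adversarial.

Two practical constraints separate these cases. If each change of action costs one unit, the adversarial regret rises to about $K^{1/3}T^{2/3}$ [1]. If feedback takes $\tau$ rounds to arrive, it gains a term of order $\sqrt{\tau T\ln K}$ [2], [3]. For stochastic losses, neither constraint changes the leading rate [4], [5].

Requests can often be served slightly out of order. Shamir and Szlak [6] modeled this by allowing each loss to move at most $M$ positions, and studied delays under full information. They left bandit feedback open, and asked where else local permutations interpolate between adversarial and benign behavior. Bernasconi et al. [7] later obtained $\tilde O(\sqrt T)$ regret with switching costs when the entire sequence is shuffled. This requires moving requests across the whole horizon. To our knowledge, no rate for intermediate windows has been established for either bandit problem.

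Our study is motivated by an idea of Chen et al. [8] from hierarchical federated learning. They showed that moving vehicles fuse heterogeneous data, making the data at one edge server representative of the data at others. Local permutations have a similar effect along the time axis. After a local random move, one stretch of rounds represents a nearby stretch, so feedback from the first can improve play in the second.

The contributions are as follows.

- We determine the minimax regret with switching costs for every window, up to logarithmic factors. For $M\ge\ln^2T$, the upper and lower bounds differ by $O(\sqrt{\ln T})$.
- We show that this gain needs feedback to arrive within the window. It persists when $M\ge4\tau$ and disappears when $M<\tau/3$.
- We determine the minimax regret of delayed bandits for every window, up to constants, when $T\ge\max\{K,\tau^2\}$. Each unit of mobility cancels two units of delay.

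Section II reviews earlier work. Section III gives the model and two algorithms, and Section IV analyzes them. Section V compares the rates, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

For switching costs, Arora, Dekel and Tewari [9] obtained regret $O((K\ln K)^{1/3}T^{2/3})$ by batching. Dekel et al. [1] matched this up to logarithms with a multiscale Gaussian construction. Gan [10] recently found the exact dependence on the horizon, $(T/\log T)^{2/3}$, using comparisons of two arms around random switching times. These results concern a fixed order. The random-order result of [7] lies at the other extreme. Our lower bound adapts the construction of [1] to an order chosen adaptively by the learner.

For delayed bandits, Zimmert and Seldin [3] proved the optimal fixed-order bound $O(\sqrt{KT}+\sqrt{\tau T\ln K})$. We use their hybrid regularizer. Proposition 2(a) below, including its factor $K^{1/3}$, parallels a stability lemma of Masoudian, Zimmert and Seldin [11].

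Under full information, Shamir and Szlak [6] proved regret $O(\sqrt T(1+\tau/\sqrt M))$ for $M\ge\tau$, and $\Omega(\sqrt{\tau T})$ for $M<\tau/3$. They conjectured that no significant improvement on $\sqrt{\tau T}$ is possible for $M=O(\tau)$. Our delay lower bound uses constant blocks, as in [6] and [12].

Several other ingredients have precedents. Estimating a batch from a random probe appears in [13], and the log-barrier analysis follows [14], [15]. Negative regret terms offset variance in [16], and in [17], where the learner receives hints by querying actions before playing. Our learner has no hints and pays for every observation. The term *data mule* comes from [18], by way of [8].

## III. Bandits with Local Permutations

Fix integers $T\ge K\ge2$, $1\le\tau\le T$ and $M\ge0$. An adversary chooses loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ in advance. We call their indices *requests*.

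In round $t$, the learner serves request $\pi(t)$ with arm $A_t$. The map $\pi$ must be a permutation of $\{1,\dots,T\}$ satisfying
$$|\pi(t)-t|\le M\qquad\text{for all }t.$$
Only the incurred loss $\ell_{\pi(t)}(A_t)$ is revealed, and it can be used from round $t+\tau$ onward. Thus $\tau=1$ means no delay.

Let $S=|\{t<T:A_t\ne A_{t+1}\}|$ count the switches. Define
$$R^{\rm sw}(M,\tau)=\inf_{\text{learner}}\ \sup_{\ell}\ \Big(\mathbb E\Big[\sum_t\ell_{\pi(t)}(A_t)+S\Big]-\min_a\sum_i\ell_i(a)\Big).$$
Define $R^{\rm del}(M,\tau)$ in the same way, without $S$. Our algorithms draw $\pi$ before the game, as required in [6]. Our lower bounds also allow $\pi(t)$ to depend on the available feedback.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $K$; $T$ | number of arms; horizon |
| $M$; $\tau$ | window; delay |
| $\Lambda$ | $K\ln T$ |
| $\Delta$ | residual delay, $\max\{1,\tau-2M\}$ |
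| $a^*$; $e_{a^*}$ | a best fixed arm; its unit vector |
| $c$, $C$ | positive universal constants |

### A. Shuffled Duels

The first algorithm is for switching costs. It holds one arm for a long batch, except for a short comparison with a second arm.

**Algorithm 1.** Take an integer $k\ge\tau$ such that $m=3k+\tau-1\le M+1$. Take a multiple $b$ of $m$, and set $\eta=k/(2b)$.

Divide the first $b\lfloor T/b\rfloor$ requests into batches of length $b$, and each batch into blocks of length $m$. Shuffle each block uniformly and independently. Let $p_1$ be uniform on the arms. In batch $j$:

1. **Sampling.** Draw $U,V$ independently from $p_j$, and choose one block of the batch uniformly. Play $U$ outside that block.
2. **Comparison.** In the chosen block, play $U$ for $k$ rounds and then $V$ for $k+\tau-1$ rounds. Let $D_j\in[-1,1]$ be the average loss in the first $k$ rounds minus the average loss in the next $k$ rounds.
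3. **Exploitation.** Toss one coin. With probability $(1+D_j)/2$, play $V$ in the last $k$ rounds of the block. Otherwise play $U$ in those rounds.
4. **Update.** Set $g_j(a)=D_j\mathbf 1\{U=a\}/p_j(a)$ and minimize over the probability simplex:
$$p_{j+1}=\arg\min_p\big\{\eta\langle p,g_j\rangle+B(p,p_j)\big\},\qquad B(u,p)=\sum_a\Big(\frac{u(a)}{p(a)}-1-\ln\frac{u(a)}{p(a)}\Big).$$

Serve the remaining requests in order, without switching. The extra $\tau-1$ rounds in step 2 ensure that $D_j$ is known at step 3.

### B. Mules and Followers

The second algorithm is for delays. From each pair of requests, it sends one ahead as a *mule* and holds the other back as a *follower*. The follower corrects for the outdated distribution used on the mule.

**Algorithm 2.** For $M\ge1$, set
$$s=\min\Big\{\Big\lfloor\frac{M-1}2\Big\rfloor,\Big\lceil\frac\tau4\Big\rceil\Big\},\qquad d=\Big\lceil\frac\tau2\Big\rceil,\qquad \delta=\Big\lceil\frac{(\tau-4s-3)_+}2\Big\rceil,$$
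$$\gamma=\frac1{\sqrt T},\qquad \eta=\min\Big\{\sqrt{\frac{\ln K}{\Delta T}},\frac1{3dK^{1/3}}\Big\},\qquad \phi(x)=\frac{x\ln x}{\eta}-\frac{4\sqrt x}{\gamma}.$$

1. **Movement.** Let $n=\lfloor T/2\rfloor$. In each pair $\{2i-1,2i\}$, choose the mule by an independent fair coin.
   - Serve the mule in round $2(i-s)-1$ if $i>s$, and in round $2i$ otherwise.
   - Serve the follower in round $2(i+s)$ if $i\le n-s$, and in round $2i-1$ otherwise.
   - Leave an unpaired last request in place.
2. **Boundary.** Call pair $i$ regular if $s<i\le n-s$. Play arbitrarily on all other requests. Renumber the regular pairs $1,2,\dots$.
3. **Reference distribution.** Let $x_i$ minimize $\sum_{j<i}\langle x,\hat\ell_j\rangle+\sum_a\phi(x(a))$ over the simplex. For $i\le0$, set $\hat\ell_i=0$ and $x_i=x_1$.
4. **Mule.** Draw its arm from $p_i=x_{i-d}$. If arm $a$ is drawn, let $\hat\ell_i(a)$ be its loss divided by $p_i(a)$. The other coordinates of $\hat\ell_i$ are zero.
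5. **Follower.** Set $y_i=x_{i-\delta}$. Draw its arm from the distribution $q_i$ proportional to $(2y_i-p_i)_+$.

Appendix E verifies that this schedule is feasible and uses only available feedback.

## IV. Regret Analysis

### A. Regret with Switching Costs

We first quantify the effect of mobility on one batch of Algorithm 1. Let $\mu_j$ be the mean loss vector of batch $j$. Let $G_j$ be the mean of $\ell_i(U)-\ell_i(V)$ over the chosen block. Write $\mathbb E_j$ for expectation conditional on the earlier batches.

**Proposition 1.** *For every batch $j$ and arm $a$,*
$$\mathbb E_j[\text{loss in batch }j]\le b\langle p_j,\mu_j\rangle-\frac k2\,\mathbb E_jG_j^2+\frac14,\tag{1}$$
$$\mathbb E_j\,g_j(a)=\mu_j(a)-\langle p_j,\mu_j\rangle,\tag{2}$$
$$\mathbb E_jD_j^2\le\mathbb E_jG_j^2+\frac1k.\tag{3}$$

*Proof.* See Appendix A. ∎

Mobility has two effects here. Shuffling reduces the noise within a block to the term $1/k$ in (3). It cannot reduce $G_j^2$, since different blocks may favor different arms. However, a large $G_j^2$ makes the winner of the comparison worth playing, which gives the negative term in (1). The learning rate makes these two occurrences of $G_j^2$ cancel.

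**Theorem 1.** *If $M\ge4\tau-2$, then Algorithm 1, with suitable $k$ and $b$, gives*
$$R^{\rm sw}(M,\tau)\le24\Big(\frac{\Lambda T^2}{M+1}\Big)^{1/3}+140\sqrt{\Lambda T}+128\,\tau\Lambda .$$

*Proof.* See Appendix B. ∎

**Theorem 2.** *Let $M_*=M$ if $\tau\le3M$, and $M_*=0$ otherwise. Then*
$$R^{\rm sw}(M,\tau)\ge c\Big(\sqrt{KT}+\Big(\frac{KT^2}{M_*+\ln^2T}\Big)^{1/3}\Big).$$

*Proof.* See Appendix C. ∎

Taking $\tau=1$ gives the answer for the standard switching-cost problem.

**Corollary 1.** *For every $M\ge0$,*
$$c\Big(\sqrt{KT}+\Big(\frac{KT^2}{M+\ln^2T}\Big)^{1/3}\Big)\le R^{\rm sw}(M,1)\le C\Big(\sqrt{KT\ln T}+\Big(\frac{KT^2\ln T}{M+1}\Big)^{1/3}\Big).$$

*Proof.* Theorem 2 gives the lower bound. For $M\le1$, the upper bound follows from [9]. For $M\ge2$ and $\Lambda\le T$, use Theorem 1. If $\Lambda>T$, a fixed arm has regret at most $T\le\sqrt{\Lambda T}$. ∎

Theorem 2 also shows that averaging alone is insufficient. When $\tau>3M$, the learner can still shuffle, but it cannot act on a comparison before the block has passed. The $T^{2/3}$ barrier then remains, up to logarithms.

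### B. Regret with Delayed Feedback

If $2y_i-p_i$ is nonnegative, then $p_i+q_i=2y_i$. In expectation, both requests of the pair are then served as if the recent distribution $y_i$ had been available. The error in this identity is measured by
$$r_i=\sum_a\big(p_i(a)-2y_i(a)\big)_+ .$$

**Proposition 2.** *Algorithm 2 satisfies:*

*(a) $x_j(a)\le2x_i(a)$ whenever $i\le j\le i+d$;*

*(b) $\mathbb E\,r_i\le\gamma\sqrt K$ for every regular pair $i$.*

*Proof.* See Appendix D. ∎

Thus failures of the correction cost $O(\sqrt{KT})$ in total.

**Theorem 3.** *For every $M\ge0$,*
$$c\Big(\sqrt{KT}+\min\{T,\sqrt{\Delta T\ln K}\}\Big)\le R^{\rm del}(M,\tau)\le C\Big(\sqrt{KT}+\sqrt{\Delta T\ln K}+\tau K^{1/3}\ln K\Big).$$
*In particular, if $T\ge\tau^2$, then*
$$R^{\rm del}(M,\tau)=\Theta\Big(\sqrt{KT}+\sqrt{(\tau-2M)_+\,T\ln K}\Big).$$

*Proof.* See Appendix E. ∎

A bandit algorithm can also run under full information. Linear losses on $[-1,1]$, the class used for the lower bound in [6], form a two-arm problem. Theorem 3 gives regret $O(\sqrt T+\tau)$ on this class once $M\ge\tau/2$. The conjecture of [6] therefore fails on it.

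## V. Comparison of Rates

Table II compares proved rates for fixed $K$, omitting logarithms. The delay rows assume that $T$ is large relative to $\tau$ and $M$. For the earlier switching bound, we also allow restarting the algorithm of [7] in each window, which gives $T/\sqrt M$.

**Table II. Bandit regret as the window grows**

| Problem | Window | Earlier upper bound | Minimax rate |
|---|---|---|---|
| Switching | $0$ | $T^{2/3}$ | $T^{2/3}$ |
| Switching | $T^{1/4}$ | $T^{2/3}$ | $T^{7/12}$ |
| Switching | $T^{1/2}$ | $T^{2/3}$ | $T^{1/2}$ |
| Switching | $T^{3/4}$ | $T^{5/8}$ | $T^{1/2}$ |
| Delay | $(\tau-\sqrt\tau)/2$ | $\sqrt{\tau T}$ | $\tau^{1/4}\sqrt T$ |
| Delay | $\tau/2$ | $\sqrt{\tau T}$ | $\sqrt T$ |

The benefit of mobility saturates in both problems, as it did in the experiments of [8]. For switching costs, the improvement is gradual. For delays, the order of the regret changes only as $M$ approaches $\tau/2$.

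## VI. Conclusion

We have determined how local permutations affect bandits with switching costs, up to logarithms, and bandits with delays, up to constants when $T\ge\tau^2$. The stochastic rates return at windows of about $\sqrt{T/K}$ and $\tau/2$, respectively. Three finer questions remain: the exact logarithms in Corollary 1, the best additive delay terms, and the joint problem for $\tau/3\le M<4\tau-2$.

## Appendix A. Proof of Proposition 1

Condition on the earlier batches, on $U,V$, and on the chosen block. Every position in the block holds a uniformly distributed request of that block. Hence $D_j$ has mean $G_j$. Averaging over the block gives $\mathbb E_j[D_j\mid U,V]=\mu_j(U)-\mu_j(V)$, which proves (2).

Each of the two averages defining $D_j$ uses $k$ numbers in $[0,1]$ sampled without replacement. Its standard deviation is at most $1/(2\sqrt k)$. Their difference therefore has variance at most $1/k$, proving (3).

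For (1), first suppose that step 3 uses a fair coin. The arm in each round then has law $p_j$ and is independent of the request served. The expected batch loss is $b\langle p_j,\mu_j\rangle$.

Put $f_i=\ell_i(U)-\ell_i(V)$, and let $D'_j$ be the average of $f_i$ over the last $k$ positions of the chosen block. Replacing the fair coin by the actual coin changes the expected loss by $-\frac k2\mathbb E_j[D_jD'_j]$.

Return to the initial conditioning. Two distinct positions hold a uniform ordered pair $(I,I')$ of distinct requests. Thus
$$\mathbb E[D_jD'_j]=\mathbb E[\ell_I(U)f_{I'}]-\mathbb E[\ell_I(V)f_{I'}]=\frac{m^2G_j^2-\sum_if_i^2}{m(m-1)}\ge G_j^2-\frac1{m-1}.$$
Since $m-1\ge2k$, inequality (1) follows. ∎

## Appendix B. Proof of Theorem 1

Let $u=(1-1/T)e_{a^*}+p_1/T$. We begin with the standard log-barrier estimate.

**Lemma 1.** *On every sample path, $\sum_j\langle p_j-u,g_j\rangle\le\Lambda/\eta+\eta\sum_jD_j^2$.*

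*Proof.* The optimality condition for $p_{j+1}$ gives
$$\eta\langle p_{j+1}-u,g_j\rangle\le B(u,p_j)-B(u,p_{j+1})-B(p_{j+1},p_j).$$
Put $z_a=\eta p_j(a)g_j(a)$. Only $z_U=\eta D_j$ can be nonzero, and $|z_U|\le1/6$. Hence
$$\eta\langle p_j-p_{j+1},g_j\rangle-B(p_{j+1},p_j)\le\sum_a\sup_{x>0}\big[z_a(1-x)-x+1+\ln x\big]=\sum_a\big[z_a-\ln(1+z_a)\big]\le\eta^2D_j^2 .$$
Add the two inequalities and sum over $j$. Finally, $B\ge0$ and $B(u,p_1)=-\sum_a\ln(Ku(a))\le\Lambda$. ∎

Let $n=\lfloor T/b\rfloor$. The coordinates of $p_j-u$ sum to zero, so (2) gives $\mathbb E\langle p_j-u,g_j\rangle=\mathbb E\langle p_j-u,\mu_j\rangle$. Lemma 1, inequality (3) and $b\eta=k/2$ now yield
$$b\sum_j\mathbb E\langle p_j-u,\mu_j\rangle\le\frac{2b^2\Lambda}k+\frac k2\sum_j\mathbb EG_j^2+\frac n2 .$$
The middle term cancels the negative term in (1).

Each batch contributes at most three switches, including one at its start. The leftover requests cost at most $b$, and replacing $u$ by $e_{a^*}$ costs at most $1$. Since $b\ge k$ and $\Lambda\ge1$, the regret is at most
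$$\frac{2b^2\Lambda}k+\frac{15n}4+b+1\le\frac{4b^2\Lambda}k+\frac{4T}b.\tag{4}$$

Choose
$$k=\min\Big\{\Big\lfloor\frac{M+2}4\Big\rfloor,\ \max\big\{\tau,\lceil\sqrt{T/\Lambda}\,\rceil\big\}\Big\}.$$
Then $k\ge\tau$ and $m\le4k-1\le M+1$, as required. Let $b$ be the least multiple of $m$ that is at least $\beta=(kT/\Lambda)^{1/3}$. Since $\beta\le b\le\beta+4k$, the right side of (4) is at most
$$12(\Lambda T^2/k)^{1/3}+128k\Lambda .$$
The theorem follows from
$$\min\{(M+1)/8,\sqrt{T/\Lambda}\}\le k\le\tau+\sqrt{T/\Lambda}.\qquad∎$$

## Appendix C. Proof of Theorem 2

Fix a learner whose expected regret is at most $R$ on every loss sequence.

Auer et al. [19, Theorem 5.1] proved that every ordinary bandit learner has regret at least $\frac1{20}\min\{\sqrt{KT},T\}$. Their loss vectors are i.i.d. given a hidden best arm. Serving such vectors in an adaptive order does not change the law of the served sequence. Therefore
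$$R\ge\sqrt{KT}/20,\tag{5}$$
with or without switching costs. It remains to prove the second term of the theorem.

**The losses.** Divide the requests into $N$ consecutive blocks of length $m=M+1$, with the last possibly shorter. Let $h=\lceil\log_2T\rceil$. Assign an independent standard Gaussian $\xi_I$ to each dyadic subinterval $I$ of $\{1,\dots,2^h\}$, including singletons. For block $y$, put
$$Z_y=\sigma\sum_{I\ni y}\xi_I,\qquad\sigma^2=\frac1{1024(h+1)}.$$
The covariance matrix $\Sigma$ of $(Z_1,\dots,Z_N)$ is nonsingular. Each $Z_y$ has variance $1/1024$, so $\Pr(|Z_y|>1/8)\le1/16$.

For $\chi\in\{0,1,\dots,K\}$ and $0<\epsilon\le1/8$, define
$$\theta_y(a)=\operatorname{clip}\big(\tfrac12+Z_y-\epsilon\mathbf 1\{a=\chi\}\big),$$
where clip is projection onto $[1/4,3/4]$. Given $Z$, the loss of arm $a$ on each request of block $y$ is Bernoulli with mean $\theta_y(a)$. There are two cases.

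- If $\tau\le3M$, all these variables are independent. Set $w=m$.
- If $\tau>3M$, draw one independent variable for each block and arm, and use it throughout the block. Set $w=1$.

In the second case, requests of one block are served at most $3M<\tau$ rounds apart. No feedback from a block is available while it is being served. So in both cases, given $Z$ and the learner's information, the current loss has mean $\theta_y(A_t)$, where $y$ is the current block.

Write $\mathbb E_\chi$ for expectation under $\chi$. For $\chi=0$, all arms have the same conditional means, so
$$\mathbb E_0S\le R.\tag{6}$$
For $\chi\ge1$, the gap $\theta_y(a)-\theta_y(\chi)$ is nonnegative. It equals $\epsilon$ when $a\ne\chi$ and $|Z_y|\le1/8$. If $T_\chi$ counts the plays of arm $\chi$, then
$$R\ge\epsilon\big(\tfrac{15}{16}T-\mathbb E_\chi T_\chi\big).\tag{7}$$

**An augmented transcript.** Let $F_y$ be the arm used in the first round that serves block $y$. Record the learner's random seed and, in order of play, each request, arm and incurred loss. Just before the first loss from block $y$, also record
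$$Y_y=Z_y-\epsilon\mathbf 1\{F_y=\chi\}.$$
Let $P_\chi$ be the law of this transcript.

**Lemma 2.** *With $Q=2^{13}(w+h^2)$,*
$$\sum_{\chi=1}^K\mathrm{KL}(P_0\|P_\chi)\le Q\epsilon^2(\mathbb E_0S+1).$$

*Proof.* Apply the chain rule. Requests and arms are determined by the preceding transcript and contribute nothing.

Block $y$ is served within the rounds $J_y=((y-2)m,(y+1)m]$. Each round lies in at most three of the sets $J_y$, and in at most four of the sets $J_y\cup J_{y+1}$.

*Bernoulli entries.* Under $P_\chi$, a newly observed Bernoulli variable in block $y$ has conditional mean
$$\operatorname{clip}\big(\tfrac12+Y_y+\epsilon\mathbf 1\{F_y=\chi\}-\epsilon\mathbf 1\{A_t=\chi\}\big).$$
This can differ from its mean under $P_0$ only if $A_t\ne F_y$ and $\chi\in\{A_t,F_y\}$. Each such conditional divergence is at most $16\epsilon^2/3$. Repeated observations of the same variable contribute zero.

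There are at most $3wS$ new observations with $A_t\ne F_y$. In the first case, a block containing one has a switch in $J_y$, so there are at most $3S$ such blocks. In the second case, the number of distinct arms other than $F_y$ used in block $y$ is at most the number of switches in $J_y$. Summed over $\chi$, these entries contribute at most $32w\epsilon^2\mathbb E_0S$.

*Gaussian entries.* Fix $\chi$, and put $v_y=-\epsilon\mathbf 1\{F_y=\chi\}$. Let $y_1,\dots,y_N$ be the order of first visits. For this order, write the Gaussian regression
$$Z_{y_j}=\sum_{l<j}\alpha_{jl}Z_{y_l}+\text{an independent centered Gaussian of variance }s_j^2 .$$
The coefficients depend only on $y_1,\dots,y_j$.

Under either hypothesis, the preceding transcript determines the visited coordinates of $Z$. It gives no further information about the other coordinates, because the earlier losses depend on $Z$ only through visited coordinates. Hence $Y_{y_j}$ is conditionally Gaussian with variance $s_j^2$ under both hypotheses. Its conditional means differ by $v_{y_j}-\sum_{l<j}\alpha_{jl}v_{y_l}$.

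Along any transcript, the conditional divergences therefore sum to
$$\sum_j\frac{\big(v_{y_j}-\sum_{l<j}\alpha_{jl}v_{y_l}\big)^2}{2s_j^2}=\frac12v^\top\Sigma^{-1}v.$$
This identity is the Cholesky factorization of $\Sigma^{-1}$. It holds for every order, and thus for the adaptively chosen one.

Suppose that $\{y:F_y=\chi\}$ is a disjoint union of $L_\chi$ dyadic intervals. For $x\in\mathbb R^N$, write $x(I)=\sum_{y\in I,\,y\le N}x_y$. Then
$$v^\top\Sigma^{-1}v=\max_x\Big(2\langle x,v\rangle-\sigma^2\sum_Ix(I)^2\Big)\le\frac{L_\chi\epsilon^2}{\sigma^2}.$$
The inequality follows by keeping only those $L_\chi$ intervals and maximizing each quadratic separately.

If $F_y\ne F_{y+1}$, there is a switch in $J_y\cup J_{y+1}$. Thus $(F_y)$ has at most $4S+1$ constant runs. Each run is a disjoint union of at most $2h$ dyadic intervals, so we may take $\sum_\chi L_\chi\le2h(4S+1)$. The Gaussian entries contribute at most
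$$1024h(h+1)\epsilon^2(4\mathbb E_0S+1).$$
Adding the two contributions proves the lemma. ∎

Choose
$$\epsilon=\min\Big\{\frac18,\sqrt{\frac K{8Q(R+1)}}\Big\}.$$
By Lemma 2 and (6), the average divergence is at most $1/8$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_{\chi=1}^K\mathbb E_\chi T_\chi\le\frac TK+\frac T4\le\frac{3T}4 .$$
Averaging (7) now yields $R\ge3\epsilon T/16$.

If $\epsilon=1/8$, then $R\ge cT\ge c(KT^2)^{1/3}$. Otherwise $R^2(R+1)\ge cKT^2/Q$, and (5) gives $R+1\le11R$. In both cases $R\ge c(KT^2/Q)^{1/3}$. Since $Q\le C(M_*+\ln^2T)$, combining this with (5) proves the theorem. ∎

## Appendix D. Proof of Proposition 2

Let $\mathcal F_i$ be generated by the mule selections and mule arms of regular pairs $1,\dots,i$. It is trivial for $i\le0$. Then $x_i$ is $\mathcal F_{i-1}$-measurable. If $\bar\ell_i$ is the mean loss vector of pair $i$, then
$$\mathbb E[\hat\ell_i\mid\mathcal F_{i-1}]=\bar\ell_i,\qquad\mathbb E[\hat\ell_i(a)^2\mid\mathcal F_{i-1}]\le\frac1{p_i(a)}.\tag{8}$$

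We have
$$\phi'(x)=\frac{1+\ln x}\eta-\frac2{\gamma\sqrt x},\qquad H(x):=\frac1{\phi''(x)}\le\min\{\eta x,\gamma x^{3/2}\}.$$
The map $\phi'$ is an increasing concave bijection from $(0,\infty)$ to $\mathbb R$. Its inverse $\psi$ is increasing and convex, so
$$\psi(\phi'(x)+z)\ge x+H(x)z\qquad\text{for all real }z.\tag{9}$$

Each $x_i$ has positive coordinates. The optimality conditions give a scalar $\nu_i$ with
$$\phi'(x_{i+1}(a))=\phi'(x_i(a))-\hat\ell_i(a)+\nu_i.\tag{10}$$
Here $\nu_i\ge0$, since otherwise every coordinate would decrease. Summing (10) and using (9), we obtain for $i\le j$
$$\phi'(x_i(a))-\phi'(x_j(a))\le\sum_{l=i}^{j-1}\hat\ell_l(a),\qquad x_i(a)-x_j(a)\le H(x_i(a))\sum_{l=i}^{j-1}\hat\ell_l(a).\tag{11}$$

**Proof of (a).** We show by induction that $x_{i+1}\le e^{2\eta K^{1/3}}x_i$ coordinatewise. This suffices because $e^{2\eta K^{1/3}d}\le e^{2/3}<2$.

The claim is immediate for $i\le0$. Suppose that it holds before step $i$. Write $x=x_i$, and let $A$ be the mule's arm. Then $x\le2p_i$, so $\hat\ell_i(A)\le2/x(A)$. Apply (9) to (10) and sum over the arms. With $\rho(z)=H(z)/z$, this gives
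$$\nu_i\le\frac{2\rho(x(A))}{\sum_ax(a)\rho(x(a))}.$$

The function $\rho(z)=(1/\eta+1/(\gamma\sqrt z))^{-1}$ increases, while $\rho(z)/\sqrt z$ decreases. Let $x_{\max}=\max_ax(a)$ and $W=\sum_ax(a)^{3/2}$. Since $x_{\max}^{3/2}\le W$ and $W\ge K^{-1/2}$,
$$\nu_i\le\frac{2\sqrt{x_{\max}}}W\le2W^{-2/3}\le2K^{1/3}.$$
For any coordinate that increases, (10) implies $\eta^{-1}\ln(x_{i+1}(a)/x_i(a))\le\nu_i$. This completes the induction.

**Proof of (b).** Fix an arm $a$ and condition on $\mathcal F_{i-d-1}$. This determines $p=p_i(a)$. Let
$$X=\sum_{j=i-d}^{i-\delta-1}\hat\ell_j(a).$$
Part (a) gives $p_j(a)\ge p/2$ throughout this sum. By (8), $X$ is the sum of a deterministic number at most $d$ and a centered martingale sum with variance at most $2d/p$.

If $y_i(a)<p/2$, then (11) and $\eta\le1/(3d)$ give
$$X>\phi'(p)-\phi'(p/2)=\frac{\ln2}\eta+\frac{2(\sqrt2-1)}{\gamma\sqrt p}\ge2d+\frac{0.8}{\gamma\sqrt p}.$$
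By Chebyshev's inequality and $(u+v)^2\ge4uv$, this event has conditional probability at most
$$\frac{2d/p}{\big(d+0.8/(\gamma\sqrt p)\big)^2}\le\frac\gamma{\sqrt p}.$$
Arm $a$ contributes at most $p$ to $r_i$ on this event, and zero otherwise. Hence
$$\mathbb E\,r_i\le\gamma\,\mathbb E\sum_a\sqrt{p_i(a)}\le\gamma\sqrt K.\qquad∎$$

## Appendix E. Proof of Theorem 3

For $M=0$, the upper bound is the result of [3] stated in Section II. We therefore assume $M\ge1$ in proving it.

**Feasibility.** Use the original pair numbers. Round $2j-1$ serves mule $j+s$ if $j\le n-s$, and follower $j$ otherwise. Round $2j$ serves mule $j$ if $j\le s$, and follower $j-s$ otherwise. This defines a permutation with displacement at most $2s+1\le M$.

Mule $i$ needs feedback only from regular mules $j\le i-d-1$. These were served at least $2d+2\ge\tau$ rounds earlier. Since $\delta\le d$, follower $i$ needs only regular mules $j\le i-\delta-1$. These were served at least $2\delta+4s+3\ge\tau$ rounds earlier.

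If $s=\lceil\tau/4\rceil$, then $\delta=0$. Otherwise $4s+3\ge2M-1$. In both cases $\delta\le\Delta$. At most $4s+1\le\tau+4$ requests lie outside the regular pairs.

**Upper bound.** Return to the numbering of regular pairs. The coordinates of $(2y_i-p_i)_+$ sum to $1+r_i$. Thus, coordinatewise,
$$p_i+q_i\le2y_i+(p_i-2y_i)_+ .$$
Both distributions are independent of the coin of pair $i$. The pair's expected loss is therefore
$$\mathbb E\langle p_i+q_i,\bar\ell_i\rangle\le2\,\mathbb E\langle y_i,\bar\ell_i\rangle+\gamma\sqrt K,\tag{12}$$
by Proposition 2(b).

The be-the-leader inequality bounds the regret of the iterates $x_{i+1}$ by the range of the regularizer:
$$\sum_i\langle x_{i+1}-e_{a^*},\hat\ell_i\rangle\le\frac{\ln K}\eta+\frac{4\sqrt K}\gamma.\tag{13}$$

By (11),
$$\langle y_i-x_{i+1},\hat\ell_i\rangle\le\sum_{j=i-\delta}^i\sum_aH(y_i(a))\,\hat\ell_j(a)\hat\ell_i(a).$$
For each $j$ in this sum, $y_i$ is $\mathcal F_{j-1}$-measurable. If $j<i$, two applications of (8) bound the expectation of the inner sum by $\mathbb E\sum_aH(y_i(a))\le\eta$. If $j=i$, use (8) and $y_i\le2p_i$ to obtain
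$$\mathbb E\sum_a\frac{\gamma\,y_i(a)^{3/2}}{p_i(a)}\le2\gamma\sqrt K .$$
Consequently,
$$\mathbb E\langle y_i-x_{i+1},\hat\ell_i\rangle\le\eta\Delta+2\gamma\sqrt K.\tag{14}$$

There are at most $T/2$ regular pairs. Combining (8) and (12)–(14), the regret is at most
$$\frac{2\ln K}\eta+\eta\Delta T+\frac{8\sqrt K}\gamma+\frac52\gamma T\sqrt K+\tau+4.$$
With the stated parameters, this is at most
$$11\sqrt{KT}+3\sqrt{\Delta T\ln K}+6\tau K^{1/3}\ln K+\tau+4.$$

**Lower bound.** Inequality (5) gives the first term. For the second, form $N=\lfloor T/\Delta\rfloor$ consecutive blocks of length $\Delta$. Put $J=\min\{N,\lfloor\log_2K\rfloor\}$, and select $J$ disjoint groups of $\lfloor N/J\rfloor$ blocks. All other requests have zero loss.

Label the arms by strings in $\{0,1\}^J$, using every string at least once. Give each selected block an independent fair bit. Throughout a block in group $j$, an arm's loss is its $j$th bit XOR the block's bit.

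Either the blocks are singletons, or their requests are served at most $\Delta-1+2M=\tau-1$ rounds apart. The learner therefore has no information about the current block's bit. Its expected loss is $1/2$ on each selected request.

The best arm chooses the better bit separately in each group. By Khintchine's inequality, a sum of $L$ independent signs has expected absolute value at least $\sqrt{L/2}$. The expected regret is thus at least
$$\frac{\Delta J}2\sqrt{\frac{\lfloor N/J\rfloor}2}\ge\frac\Delta4\sqrt{NJ}\ge c\min\{T,\sqrt{\Delta T\ln K}\}.$$

Finally, suppose $T\ge\tau^2$. Since $T\ge K$, we have $\Delta\ln K\le T$ and $\tau K^{1/3}\ln K\le C\sqrt{KT}$. Also $\sqrt{T\ln K}\le\sqrt{KT}$, so $\Delta$ may be replaced by $(\tau-2M)_+$. This proves the last assertion. ∎
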